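# Which Random Spanning Trees Give Truthful Resale Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhang and Zhao proposed rewarding the buyers of a diffusion auction with their resale margins, averaged over the spanning trees of the network. This also pays buyers who are not cut-points. But a buyer who hides a connection changes the distribution of the tree, and we show that their centralized mechanism is not incentive compatible. We ask which random trees make the margins themselves safe to pay.

In undirected networks, where a connection counts when both ends report it, uniform and minimum spanning trees do. No distribution over shortest-path trees does, and with one-way connections no bid-independent distribution does.

For undirected networks we obtain a centralized auction that is incentive compatible in expectation, individually rational and never in deficit. On networks without cut-points it is efficient and pays every margin in full. On any network it pays at least half of every expected margin, provided the cut-points do not want the item themselves. One half is optimal among auctions that always sell to a highest bidder or to one of her cut-points with a positive bid.

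## 1 Introduction

A diffusion auction pays buyers for bringing their competitors into a sale. The Information Diffusion Mechanism (IDM) [2] pays only cut-points, the buyers without whom someone would be unreachable. A well-connected network has none. There IDM is a second-price auction, and a buyer gains nothing from her invitations.

The Sequential Resale Auction of Liu, Zhang and Zhao [1] suggests a remedy. Its centralized reduction takes a spanning tree, shortcuts the path to the highest bidder, and resells the item along that path. Each intermediary earns her *margin*, the difference between her selling and purchasing prices. The outcome is then averaged over all spanning trees.

The argument given for truthfulness is that resale is truthful on each fixed tree. This leaves out the effect of the reports on the distribution of the tree, and the mechanism can be manipulated on a cycle of length four (Example 1). We therefore ask:

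> For which random spanning trees can a buyer never raise her expected margin by hiding connections, and how much of that margin can a truthful auction pay?

It is not enough that more connections give a buyer more descendants. Her margin comes from competition between different branches below her, and hiding a connection might split one branch into two. The uniform tree rules this out in expectation, by a negative correlation property that comes from electrical networks. Our contributions are as follows.

- We characterize the safe tree distributions by a condition on lowest common ancestors. In undirected networks, uniform and minimum spanning trees satisfy it (Lemma 1, Theorem 1).
- We turn any safe distribution into a truthful auction without deficit. On networks without cut-points it is efficient and pays all margins in full. On these networks, with the uniform tree and a full-support prior, a buyer with at least three neighbors strictly loses by hiding any of them (Theorems 2–4).
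- On general networks whose cut-points have value zero, we find the largest fraction of the uniform-tree margins that can be guaranteed. It is exactly $1/2$, among auctions that always sell to a highest bidder or to one of her cut-points with a positive bid (Theorems 4 and 5).
- We show that safe trees must stretch distances by an unbounded factor, even in expectation. With one-way connections, no safe distribution exists (Theorems 6 and 7).

## 2 Related Work

**Auctions in social networks.** IDM is due to Li et al. [2]. Our auction mixes two known allocation rules. One is that of IDM. The other sells to the first buyer who outbids everyone reachable without her, as in the closest-winner mechanism of Zhang, Zheng and Zhao [3]. The rewards are what is new.

**Rewards beyond cut-points.** The closest work is [1], from which we take both the margin and the average over spanning trees. The Fair Diffusion Mechanism [4] shares a surplus among buyers lying between successive members of the winner's cut-point sequence, so it pays no reward when there are no cut-points. The Permutation Diffusion Auction [5] approximates Shapley contributions but may run a deficit. Other designs choose whom to reward by a random shortest-path tree of a cluster graph [6] or by a shortest path to the winner [7]. The device of returning revenue through a rebate that ignores the recipient's bid comes from redistribution mechanisms [8]. We know of no earlier study of which tree distributions preserve the incentives of resale margins.

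**Random spanning trees.** Our probabilistic input is a theorem of Feder and Mihail [9]; see also [10, Section 4.2]. Avena, Driessen and Koperberg [11] study a relative of our splitting probability. They ask how the chance that two vertices lie in different trees of a random forest varies with a common rooting weight.

## 3 The Model

A *network* is a finite connected undirected graph $G=(V,E)$ containing a seller $S$, who has one item. Every other vertex $i$ is a buyer with a private value $v_i\ge 0$ and quasilinear utility.

A buyer reports a bid and a subset of her neighbors, and the seller reports all of hers. We use an edge only if both ends report it. A mechanism is free to do this in the undirected model of [1], and truthful reports still yield the whole network. Buyers outside the seller's component are *invalid*: they receive and pay nothing.

Write $G'\preceq_i G$ if $G'$ is the seller's component after some edges at $i$ are deleted from $G$. Whatever the others report, these are the networks that $i$ can produce instead of the network $G$ produced by her full report. When there is no ambiguity, $v$ also denotes the bids.

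**Definition 1.** A mechanism is *incentive compatible* (IC) if reporting her value and all her neighbors maximizes each buyer's expected utility, whatever the others report. It is *individually rational* (IR) if this utility is nonnegative, and *non-deficit* if the expected revenue is nonnegative. Expectations are over the mechanism's own randomness.

For $X\subseteq V$, let $v(X)$ be the highest bid in $X$, or $0$ if $X$ contains no buyer. For a tree $T$ on $V$ rooted at $S$, let $T_i$ be the set of descendants of $i$, including $i$. Put $a_i(T)=v(V\setminus T_i)$. Let $s_i(T)$ be the second-largest of the numbers $v(T_j)$ over the children $j$ of $i$, or $0$ if $i$ has fewer than two children.

**Definition 2.** The *margin* of buyer $i$ in $T$ is $m_i(T)=(s_i(T)-a_i(T))^+$. An invalid buyer has margin $0$.

The margin does not depend on $i$'s own bid. It arises in *tree resale*, the rule that [1] applies on a tree. The item moves from $S$ toward a highest bidder. A buyer $i$ who receives it pays $a_i(T)$ and is offered $\max\{a_i(T),s_i(T)\}$. She keeps the item if her bid is at least this offer, and otherwise resells it and earns $m_i(T)$. The seller receives $s_S(T)$.

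**Definition 3.** A *tree rule* assigns to each network $G$ a distribution $\mu_G$ on its spanning trees, independently of the bids. It is *monotone* if
$$\mathbb E_{\mu_G}[m_i]\ \ge\ \mathbb E_{\mu_{G'}}[m_i]$$
for all bids, all buyers $i$ and all $G'\preceq_i G$.

Let $D_i$ be the set of vertices all of whose paths from $S$ contain $i$. We say that $i$ *dominates* these vertices. A buyer $i$ is a *cut-point* if $D_i\ne\{i\}$. The sets $D_i$ are the subtrees of the *dominator tree* $\Delta$, and IDM is tree resale on $\Delta$. We abbreviate
$$A_i=a_i(\Delta),\qquad \sigma_i=s_i(\Delta).$$
Thus $A_i$ is the highest bid reachable without $i$.

## 4 The Mechanism

We first identify two steps of the centralized reduction in [1] that can be manipulated. We then show that its choice of the uniform distribution is sound, and build an auction on it.

### 4.1 Two Manipulations

**Example 1 (keeping the item).** Take the cycle $S,a,z,b$ with $v_a=2$, $v_b=1$ and $v_z=3$. Neither path to $z$ has a chord, so no shortcut occurs.

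If the tree omits $Sa$, then $b$ keeps the item. If it omits $Sb$ or $zb$, then $a$ keeps it. If it omits $za$, then $z$ buys at price $2$. So $z$ has expected utility $1/4$, while without the edge $za$ she has utility $1$.

Under the convention of [1] that one report suffices to create an edge, $z$ has the same choice whenever $a$ does not report her. Under either convention, the centralized reduction is not IC.

**Example 2 (shortcuts).** Take the edges $Sx$, $Sx'$, $xj$, $x'j$, $xy$, $jy$, $jz$, with $v_y=2$, $v_z=1$ and all other bids $0$. There are $11$ spanning trees.

The only chordless path from $S$ to $y$ through $j$ is $S,x',j,y$. Three trees contain it, and at most one more can be shortcut to it. If margins are paid along the shortened path, $j$ therefore expects at most $4/11$. After hiding $xj$, she has margin $1$ in two of the five remaining trees, and $2/5>4/11$.

Accordingly, we take no shortcuts, and we do not let the random tree decide who may keep the item.

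### 4.2 Monotone Tree Rules

A vertex $i$ *splits* a set $H$ in $T$ if $H\subseteq T_i$ and $H$ meets the subtrees of at least two children of $i$. Such a vertex is the lowest common ancestor of $H$, so **at most one vertex splits any given set**.

Let $H_t$ be the set of buyers bidding more than $t$. For $t\ge0$, vertex $i$ splits $H_t$ exactly when $a_i(T)\le t<s_i(T)$. Hence
$$m_i(T)=\int_0^\infty \mathbf 1[i\text{ splits }H_t]\,dt,\qquad s_S(T)=\int_0^\infty \mathbf 1[S\text{ splits }H_t]\,dt. \tag{1}$$

**Lemma 1.** *A tree rule is monotone if and only if, for every $G'\preceq_i G$ whose vertex set $V'$ contains $i$, and every set $H$ of buyers of $G$,*
$$\Pr_{\mu_G}[i\text{ splits }H]\ \ge\ \Pr_{\mu_{G'}}[i\text{ splits }H\cap V']. \tag{2}$$

*Proof.* For necessity, let the buyers in $H$ bid $1$ and the others bid $0$. For sufficiency, integrate (2) using (1). ∎

Fix a positive weight on each pair of possible participants. The *weighted uniform rule* draws a spanning tree with probability proportional to the product of its edge weights. Equal weights give the *uniform rule* of [1]. Given instead a fixed linear order on pairs, the *minimum spanning tree rule* keeps an edge exactly when its ends are not joined by a path of earlier edges.

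We use the following theorem [9; 10, Section 4.2].

> **Feder–Mihail theorem.** Let $T$ be a weighted uniform spanning tree of a finite connected graph, and let $e$ be an edge. If $\mathcal A$ is an increasing event that does not depend on $e$, then $\Pr[\mathcal A\mid e\in T]\le\Pr[\mathcal A]$.

**Theorem 1.** *Weighted uniform rules and minimum spanning tree rules are monotone. So are their mixtures (with weights independent of the network) and their limits.*

*Proof.* The inequalities (2) compose, so it suffices to delete one edge $e$ at $i$, with $i$ remaining valid. We couple $T\sim\mu_G$ and $T'\sim\mu_{G'}$ so that whenever $i$ splits $H\cap V'$ in $T'$, she splits $H$ in $T$.

*Case 1: $e$ is a bridge.* Under either rule, the restriction $T'$ of $T$ to $V'$ has law $\mu_{G'}$. The removed vertices form the subtree of one child of $i$, so the implication holds.

*Case 2: $e$ is not a bridge.* We claim that there is a coupling with
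$$T\setminus\{e\}\subseteq T'. \tag{3}$$
For minimum spanning trees this follows from the definition. For a weighted uniform rule, $\mu_{G'}$ is $\mu_G$ conditioned on $e\notin T$. The Feder–Mihail theorem gives $\Pr[\mathcal A]\le\Pr[\mathcal A\mid e\notin T]$ for every increasing $\mathcal A$ that does not depend on $e$. Thus $T'$ stochastically dominates $T\setminus\{e\}$. By Strassen's theorem [12], stochastic domination is realized by a coupling with inclusion, which gives (3).

Since $e$ is incident to $i$, (3) implies that vertices connected in $T-i$ are connected in $T'-i$. Now $i$ splits $H$ in a tree exactly when, after $i$ is removed, $H\setminus\{i\}$ avoids the component of $S$ and meets at least two components. Both conditions pass from $T'-i$ to $T-i$.

Finally, (2) is preserved by mixtures and limits. ∎

### 4.3 Tree Margin Auction

We divide a margin at the level $A_i$ into a *contested* part and an *exclusive* part:
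$$m_i^{\rm con}(T)=\int_0^{A_i}\mathbf 1[i\text{ splits }H_t]\,dt,\qquad m_i^{\rm ex}(T)=\int_{A_i}^\infty\mathbf 1[i\text{ splits }H_t]\,dt .$$
The exclusive part comes from bids that only $i$ could have brought in. The auction has one mode for each part, and it uses the random tree only to compute rewards.

> **Tree Margin Auction (TMA)**, with a monotone rule $\mu$ and a parameter $\lambda\in[0,1]$
>
> **(1) Draw.** Build the reported network $G$ and draw $T\sim\mu_G$. Independently, choose mode C with probability $\lambda$ and mode E otherwise.
>
> **(2) Prices.** Set $\theta_i=A_i$ in mode C, and $\theta_i=\max\{A_i,\sigma_i\}$ in mode E.
>
> **(3) Allocation.** Let $z$ be a highest bidder, with ties broken in a fixed order. Follow the path of $\Delta$ from $S$ to $z$. The winner $w$ is the first buyer on it with $v_w>\theta_w$, or $z$ if there is none. She pays $\theta_w$.
>
> **(4) Blocking.** Buyer $i$ is *blocked* if there are a buyer $c$ and a child $d$ of $c$ in $\Delta$ such that $i\in D_d$ and
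> - in mode C, $v_c>A_c$;
> - in mode E, $v_c>v\big(V\setminus(D_d\cup\{c\})\big)$.
>
> **(5) Rewards.** Each unblocked buyer $i$ receives $r_i$, where
> - in mode C, $r_i=m_i^{\rm con}(T)$;
> - in mode E, $r_i=m_i(\Delta)$, plus $m_i^{\rm con}(T)$ if $i$ is a child of $S$ in $\Delta$.

If there are no cut-points, $\Delta$ is a star and the two modes coincide. TMA then runs a second-price auction and pays every buyer her margin in $T$. Only one tree is needed, and a uniform one can be sampled in expected polynomial time [13].

**Example 3.** Let each of $S,y,z$ be adjacent to both $a$ and $b$, with $v_y=13$, $v_z=12$ and $v_a=v_b=0$. There are $12$ spanning trees. The set $\{y,z\}$ is split by $a$ in three of them, by $b$ in three, and by $S$ in two.

Under the uniform rule, $y$ wins and pays $12$. Buyers $a$ and $b$ each expect $3$, and either would get nothing after hiding an edge. The seller expects $6$. She would expect $2$ under tree resale, and would get $12$ under IDM, which pays no rewards here.

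## 5 Evaluations

### 5.1 Theoretical Analysis

We begin with one fact about trees and one about bids.

**Lemma 2.** *Let $T$ be any spanning tree of $G$.*

*(a) If $i$ splits $H$ in $T$ and $H\setminus\{i\}\subseteq D_d$, then $i\in D_d$.*

*(b) $m_i^{\rm ex}(T)\le m_i(\Delta)$. In particular, only cut-points have a positive exclusive part.*

*Proof.* (a) Take $x,y\in H$ below different children of $i$. Both lie in $D_d$, so $d$ is a common ancestor of them in $T$. Their lowest common ancestor $i$ therefore lies on the tree path from $d$ to $x$. If $i\ne d$, then $i$ is joined to $x$ by a path avoiding $d$, and so $i\in D_d$.

(b) Suppose that $t\ge A_i$ and $i$ splits $H_t$ in $T$. Then $H_t\subseteq D_i$. By (a), $H_t\setminus\{i\}$ is not contained in $D_d$ for any single child $d$ of $i$ in $\Delta$. So $i$ splits $H_t$ in $\Delta$. Now apply (1) to $\Delta$. ∎

**Lemma 3.** *Fix the network, the tree, the mode and the other bids. Bidding her value is optimal for buyer $i$. It gives her utility $0$ if she is blocked, and $(v_i-\theta_i)^++r_i$ otherwise.*

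*Proof.* The price $\theta_i$, the reward $r_i$ and whether $i$ is blocked do not depend on her bid.

Let $c,d$ be consecutive buyers on the path of $\Delta$ to $z$. Since $D_d$ contains a highest bid,
$$\max\{A_c,\sigma_c\}=v\big(V\setminus(D_d\cup\{c\})\big). \tag{4}$$
So in both modes, a buyer on this path is blocked exactly when some earlier buyer $c$ on it has $v_c>\theta_c$. In particular, the winner is unblocked. She also bids at least her price, since $v_z\ge\theta_z$.

Conversely, suppose that an unblocked buyer $i$ bids more than $\theta_i\ge A_i$. Then every highest bidder lies in $D_i$, so $i$ is on the path and wins. An unblocked buyer thus faces the posted price $\theta_i$ and receives $r_i$ whether or not she buys. ∎

**Theorem 2.** *For every monotone rule and every $\lambda$, TMA is IC, and it is IR in every realization.*

*Proof.* IR follows from Lemma 3. By the same lemma, it remains to compare a truthful bid in $G$ with a truthful bid in $G'\preceq_i G$, where $i$ is still valid. We fix the mode and use primes for $G'$.

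Deleting edges preserves domination among the surviving vertices. Moreover,
$$V'\setminus D'_c=V\setminus D_c\qquad\text{for every buyer $c$ with } i\in D_c, \tag{5}$$
because the component of $S$ in $G-c$ contains no edge at $i$. In particular, $A_i'=A_i$. We check four things.

*1. A blocked buyer stays blocked.* Let $(c,d)$ block $i$ in $G$. Then $c$ still dominates $i$ in $G'$, and $A'_c=A_c$ by (5). This settles mode C. For mode E, let $d'$ be the child of $c$ in $\Delta'$ that dominates $i$. Then $D'_{d'}\supseteq D'_d$, so (5) gives $V'\setminus D'_{d'}\subseteq V\setminus D_d$. Hence $(c,d')$ blocks $i$ in $G'$.

*2. The expected contested part does not increase.* Integrate (2) over $0\le t<A_i$.

*3. If $i$ is a child of $S$ in $\Delta'$, she is one in $\Delta$.* This holds because domination is preserved.

*4. $\sigma_i'\le\sigma_i$.* By (5), $D_i'\subseteq D_i$. For each child $d$ of $i$ in $\Delta$, the surviving vertices of $D_d$ lie below a single child of $i$ in $\Delta'$. So two vertices below different children of $i$ in $\Delta'$ also lie below different children of $i$ in $\Delta$.

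Apart from the contested part, an unblocked buyer's utility is $(v_i-A_i)^+$ in mode C. In mode E it is
$$(v_i-\theta_i)^++m_i(\Delta)=\max\{v_i,A_i,\sigma_i\}-A_i .$$
By 1–4, no term of her expected utility increases when $G$ is replaced by $G'$. ∎

For a fixed order, the minimum spanning tree rule is deterministic and monotone. Drawing the order at random therefore gives an auction that is IC for every outcome of its coins.

**Theorem 3.** *In every realization, the revenue of TMA is at least $s_S(T)\ge0$, the revenue of tree resale on the same tree.*

*Proof.* *Mode C.* By (1), the sum of $s_S(T)$ and all rewards is an integral in which each level $t$ is counted at most once. We show that no level $t\ge A_w$ is counted.

For such a level, $H_t\subseteq D_w$. By Lemma 2(a), any vertex that splits $H_t$ lies in $D_w$. If $v_w>A_w$, all other buyers in $D_w$ are blocked, and the reward of $w$ counts only levels below $A_w$. Otherwise $w=z$ and $v_z=A_z$, so $H_t$ is empty. The sum is thus at most $A_w$, which is what the winner pays.

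*Mode E.* Let $c_1,\dots,c_k=w$ be the buyers on the path of $\Delta$ from $S$ to $w$. A buyer with $m_i(\Delta)>0$ dominates every highest bidder, so if she is unblocked she is some $c_j$.

For $j<k$ we have $v_{c_j}\le\theta_{c_j}$, and (4) gives $\theta_{c_j}=A_{c_{j+1}}$. Since $m_{c_j}(\Delta)=\theta_{c_j}-A_{c_j}$, the sum telescopes:
$$\theta_w-\sum_{j=1}^k m_{c_j}(\Delta)=A_{c_1}.$$
By Lemma 2(a), a set $H_t$ with $t\ge A_{c_1}$ can be split in $T$ only by a vertex of $D_{c_1}$. The only child of $S$ in $\Delta$ that lies in this set is $c_1$, whose contested part stops at $A_{c_1}$. So $s_S(T)$ and the contested rewards sum to at most $A_{c_1}$. ∎

One may also draw uniformly among the trees that contain all edges at $S$. This is a limit of weighted uniform rules, so it is monotone. With it, $s_S(T)$ is always at least the revenue of a second-price auction among the seller's neighbors.

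**Theorem 4.** *Suppose that the buyers report truthfully.*

*(a) If every cut-point $c$ has $v_c\le A_c$, then a highest bidder wins, and each buyer $i$ has expected utility at least*
$$\lambda\,\mathbb E[m_i^{\rm con}]+(1-\lambda)\,\mathbb E[m_i^{\rm ex}].$$
*For $\lambda=1/2$ this is half of her expected margin.*

*(b) If there are no cut-points, then a highest bidder wins and every buyer is paid her full margin.*

*(c) Suppose that there are no cut-points, the rule is uniform, and $i$ has at least three neighbors. If the other values are drawn from a distribution whose support is the unit cube, then hiding any nonempty set of neighbors strictly lowers $i$'s expected utility.*

*Proof.* (a) Nobody is blocked in either mode. All buyers before $z$ on the path are cut-points, so $z$ wins. Mode C pays $m_i^{\rm con}(T)$, and mode E pays at least $m_i^{\rm ex}(T)$ by Lemma 2(b).

(b) Every buyer is a child of $S$ in $\Delta$, and all exclusive parts vanish.

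(c) Since $G-i$ is connected, any report that keeps $i$ valid leaves $D_i=\{i\}$ and $A_i$ unchanged. So her utility from producing $G'$ is at most $(v_i-A_i)^++\mathbb E_{\mu_{G'}}[m_i]$, with equality for the truthful report. By Theorem 1, it suffices to show that deleting one edge $e$ at $i$ strictly lowers her margin on average over the prior.

The edge $e$ is not a bridge, so we may use the coupling (3). Let $k\ge3$ be the degree of $i$. With positive probability, $T$ contains all $k$ edges at $i$. Then $T-i$ has $k$ components and $T'-i$ has at most $k-1$. So in $T'-i$, some child $x$ of $i$ in $T$ is connected either to another such child $y$ or to $S$. In the latter case, let $y$ be any other child of $i$ in $T$. Either way, $i$ splits $\{x,y\}$ in $T$ but not in $T'$.

Hence (2) is strict for some pair $\{x,y\}$. The expected margin drops strictly when $x$ and $y$ bid $1$ and the others bid $0$. By continuity, it drops strictly on a neighborhood of this profile, which has positive probability. It increases at no profile. ∎

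### 5.2 Impossibility Results

We now show that the trade-off in Theorem 4(a) cannot be improved within a natural class. Call a possibly randomized mechanism *standard* if it always allocates the item, either to a highest bidder or to a buyer who has a positive bid and dominates a highest bidder. TMA is standard, as is every mechanism that always sells to a highest bidder.

We use Myerson's lemma [14]. In an IC mechanism, with everything else fixed, a buyer's winning probability $x(b)$ is nondecreasing in her bid $b$, and her truthful utility satisfies $U(b)=U(0)+\int_0^b x(t)\,dt$.

**Theorem 5.** *Let a standard mechanism be IC, IR and non-deficit, and let $\alpha,\beta\ge0$. Suppose that, whenever all cut-points have value $0$, it gives every buyer $i$ expected utility at least $\alpha\,\mathbb E[m_i^{\rm con}]+\beta\,\mathbb E[m_i^{\rm ex}]$, with margins taken in the uniform tree. Then $\alpha+\beta\le1$. In particular, it cannot guarantee more than half of every expected margin on these profiles.*

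*Proof.* Take a cycle of length $k\ge4$ on which $c,u,y$ are consecutive. Attach $S$ to $c$ and a leaf $z$ to $u$, and call this network $G$. Buyer $y$ can turn it into the tree $G'=G-uy$. Let $v_c=s$, $v_y=M>1$ and $v_z=1$, and let all other values be $0$. Write $U_j(s,M)$ for the utility of $j$ in $G$ and $x(s,M)$ for the probability that $y$ wins. Primes refer to $G'$.

*Step 1: the utility of $c$.* Buyer $c$ can report only $S$ and bid $0$. She then receives the item, and IR makes her expected payment at most $0$. So $U_c(M,M)\ge M$. Non-deficit and IR for the other buyers give the reverse inequality.

For $s<M$, the item goes to $c$ or $y$, so $c$ wins with probability $1-x(s,M)$. Myerson's lemma now yields
$$U_c(0,M)=\int_0^M x(s,M)\,ds. \tag{6}$$
The same argument applies in $G'$.

*Step 2: the incentive of $y$.* For fixed $s$, the probability $x(s,M)$ increases to a limit $x(s,\infty)$ as $M\to\infty$, and $U_y(s,M)/M$ has the same limit. IC gives $U_y\ge U'_y$, so $x(s,\infty)\ge x'(s,\infty)$. By (6) and monotone convergence,
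$$\lim_{M\to\infty}U_c(0,M)\ \ge\ \lim_{M\to\infty}U'_c(0,M)\ \ge\ \beta .$$
The last inequality holds because in the tree $G'$, buyer $c$ has $A_c=0$ and margin $1$, all of it exclusive.

*Step 3: the budget in $G$.* Let $s=0$. In $k-2$ of the $k$ spanning trees, both $y$ and $z$ are children of $u$. Her margin is then $1$, and it is contested because $A_u=M$. So $U_u(0,M)\ge\alpha(k-2)/k$.

Buyer $y$ wins with every bid above $1$, so $U_y(0,M)\ge M-1$. By non-deficit, all utilities sum to at most $M$. By IR, it follows that $U_c(0,M)+U_u(0,M)\le1$. Hence $\beta+\alpha(k-2)/k\le1$, and we let $k\to\infty$. ∎

A designer might prefer trees with short resale chains. Monotonicity forbids them.

**Theorem 6.** *Let $\mu$ be a monotone rule.*

*(a) For every $L\ge6$, there is a network with $2L+2$ vertices and no cut-points in which, with positive probability, some buyer within distance $3$ of $S$ has depth greater than $L/2$ in the tree. In particular, no rule supported on shortest-path trees is monotone.*

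*(b) Let $\gamma(n)$ be the largest ratio of a buyer's expected depth to her distance from $S$, over networks with $n+2$ vertices. Then $\gamma(n)=\Omega(\sqrt{\log n})$ along an infinite sequence of $n$.*

*Proof.* (a) Take a path $x_0,\dots,x_L$ and a buyer $i$ adjacent to $S$, $x_0$ and $x_L$. Add a separate path of length $L$ from $S$ to $x_0$.

If $x_0$ or $x_L$ has depth greater than $L/2$ with positive probability, we are done. Otherwise both are almost surely children of $i$, and each $x_j$ is a descendant of one of them. So for some $j$, buyer $i$ splits $\{x_j,x_{j+1}\}$ with positive probability.

If $j\ge(L-1)/2$, add the edge $ix_{j+1}$ if it is absent. Now $x_j$ is within distance $3$ of $S$. By (2), $i$ still splits the pair with positive probability. When she does, the tree path to $x_j$ avoids $x_{j+1}$, so it runs through $x_0,\dots,x_j$. Its length is at least $j+2>L/2$.

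If $j<(L-1)/2$, add $ix_j$ instead. The same argument gives $x_{j+1}$ depth at least $L-j+1>L/2$.

(b) There is $h>0$ such that, for infinitely many $n$, some cubic graph $W$ on $n$ vertices has at least $h|X|$ edges leaving every set $X$ with $|X|\le n/2$ [15]. Put $\gamma=\gamma(n)\ge 1$ and
$$r=\left\lfloor \frac{\log_2(n/12)}{60\gamma}\right\rfloor .$$
We may assume that $r$ exceeds a large constant depending on $h$, since otherwise $\gamma=\Omega(\log n)$. A ball of radius $60\gamma r$ in $W$ has at most $3\cdot2^{60\gamma r}\le n/4$ vertices.

Let $R$ be a maximal set of vertices of $W$ at pairwise distances greater than $4r$. Form a network by adding a buyer $i$ adjacent to $S$ and to all of $R$. Every vertex is then within distance $4r+2\le6r$ of $S$.

By Markov's inequality, the expected number of vertices of $W$ with depth above $60\gamma r$ is at most $n/10$. So with probability at least $0.6$ there are at most $n/4$ of them. In that event, the subtree of every child of $i$ has at most $n/2$ vertices, and at least $hn/2$ edges of $W$ join different subtrees. Thus $i$ splits the ends of at least $0.3hn$ edges in expectation.

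The balls of radius $2r$ around $R$ in $W$ are disjoint. By expansion, each is at least $(1+h/3)^r$ times as large as the concentric ball of radius $r$. So at most $3n(1+h/3)^{-r}\le0.15hn$ edges have an end within distance $r$ of $R$. Since $W$ has $1.5n$ edges, some edge $yz$ has both ends farther than $r$ from $R$ and is split by $i$ with probability at least $h/10$.

Add the edge $iy$. By (2), this probability remains at least $h/10$. When $i$ splits $\{y,z\}$, one of the two lies below a child of $i$ that belongs to $R$, and so has depth at least $r$. But $y$ and $z$ are now within distances $2$ and $3$ of $S$. Hence $5\gamma\ge hr/10$, which gives $\gamma^2=\Omega(\log n)$. ∎

Finally, Theorem 1 depends on connections being mutual. In a directed network, a tree rule draws an arborescence directed away from $S$ that spans the reachable buyers. A buyer may delete her outgoing arcs. Definition 3 and Lemma 1 carry over unchanged.

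**Theorem 7.** *No tree rule for directed networks is monotone, even on acyclic networks with at most eleven buyers.*

*Proof.* Let $S$ invite $i$, and let $i$ invite $x_1,\dots,x_4$. For each of the six pairs $\{a,b\}\subseteq\{1,2,3,4\}$, let $x_a$ and $x_b$ both invite a buyer $y_{ab}$.

In every arborescence, two of these six buyers have the same parent. So for some distinct $a,b,c$, both $y_{ab}$ and $y_{ac}$ are children of $x_a$ with positive probability. Buyer $i$ then splits this pair with probability less than $1$.

If $i$ does not invite $x_a$, their parents must be $x_b$ and $x_c$. She now splits the pair with probability $1$, contradicting (2). ∎

## 6 Conclusion

The centralized reduction of [1] is not truthful, but its uniform spanning tree has the monotonicity that resale rewards require, and shortest-path trees do not. Using the tree only for rewards gives a truthful auction on undirected networks. It pays margins in full when there are no cut-points. When cut-points are pure intermediaries, it pays the largest fraction that a standard auction can guarantee.

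Our auction is centralized, and we do not address false identities. Two questions remain open. Can a non-standard allocation rule guarantee more than one half? Is there a monotone rule whose expected depths are within a polylogarithmic factor of the distances?
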